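# DIRECT APPROXIMATION OF DEGENERATE EXTREMALS OF ANALYTIC LAGRANGIANS WITH THE FULL ORDER OF THE SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the integral $\int L(t,x,\dot x)\,dt$ with fixed end points, where $L$ is analytic in $(x,\dot x)$, of class $C^\nu$ in $t$, and has an invertible Legendre transformation. We discretize it with step $h$ by a scheme of order $\nu$, which for $\nu=1$ is the Euler scheme. Under uniqueness and stability assumptions, Levin, Nediak and Ben-Israel bounded the error of a discrete stationary point by $O(h^{\nu/s})$, where $s$ is a stability exponent. We construct a correction, computed from the discrete equations, whose error is $O(h^\nu)$ with neither assumption. It approximates all extremals whose initial momenta lie in a given box on which the initial value problem is solvable, including degenerate extremals and singular points of continua of extremals, and it returns no spurious curves. The constants depend on $L$. The order $\nu$ is optimal for the data used, and without a correction the error of the Euler scheme can be as large as $h^{1/s}$. If $L$ is only $C^\infty$ in $(x,\dot x)$, we obtain the order $\nu$ under the stability assumption for the Euler scheme.

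*Mathematics Subject Classification.* Primary 49M25, 65L10; Secondary 65H10, 32B20.

*Key words and phrases.* Euler–Lagrange equations, discrete approximations, degenerate extremals, Hausdorff distance, Weierstrass preparation.

## 1. Introduction

The extremals of the problem

$$S(x):=\int_{\tau_0}^{\tau_1}L(t,x,\dot x)\,dt\ \to\ \min,\qquad x(\tau_0)=x^0,\quad x(\tau_1)=x^1, \tag{1}$$

with $L=L(t,x,v)$ and $x,v\in\mathbb R^p$, are the $C^1$ solutions of

$$L_x(t,y,\dot y)-\frac{d}{dt}L_v(t,y,\dot y)=0,\qquad y(\tau_0)=x^0,\quad y(\tau_1)=x^1. \tag{2}$$

A direct method replaces $S$ by a finite sum. With $h=(\tau_1-\tau_0)/N$ and $t_k=\tau_0+kh$, the Euler scheme uses

$$h\sum_{k=0}^{N-1}L\Big(t_k,Z_k,\frac{Z_{k+1}-Z_k}{h}\Big),\qquad Z_0=x^0,\quad Z_N=x^1. \tag{3}$$

Let $B_h(Z)$ be the gradient of (3) in the interior variables, divided by $h$. Levin, Nediak and Ben-Israel [1] assume that (2) has a unique solution $y$, that $B_h$ has a unique zero $Y_h$, and that

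$$\|Z-Z'\|_\infty^s\le\gamma\,\|B_h(Z)-B_h(Z')\|_\infty \tag{4}$$

for all grid functions with the given end values, with $s,\gamma>0$ independent of $h$. Their convergence theorem states that

$$\max_k|(Y_h)_k-y(t_k)|=O(h^{\nu/s}). \tag{5}$$

Here $\nu=1$ for (3). They also allow other difference matrices, of consistency order $\nu$.

The stationary points of (3) can indeed be this inaccurate. In § 6 we give a polynomial Lagrangian that satisfies all these assumptions and has error of exact order $h^{1/s}$. Without the assumptions, (3) may have no stationary point although (2) has a unique solution, or a single stationary point although (2) has a continuum of solutions.

We show that the discrete equations nevertheless determine the extremals with the full order. Suppose that $L$ is analytic in $(x,v)$ and $C^\nu$ in $t$, and that its Legendre transformation is invertible, as it is when $L_{vv}$ is positive definite. Fix a box $K$ of initial momenta for which the initial value problem is solvable on $[\tau_0,\tau_1]$. From the discrete equations, evaluated on a small complex neighborhood of $K$, we construct a set of curves $\mathcal E_h$ with two properties for small $h$ (Theorem 1):

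- every curve in $\mathcal E_h$ is within $Ch^\nu$ of an extremal;
- every extremal with initial momentum in $K$ is within $Ch^\nu$ of a curve in $\mathcal E_h$.

Distances include first derivatives. Nothing is assumed about existence, uniqueness, isolation or stability of solutions, and the construction needs no information about their degeneracy. No method that uses the same values of $L$ has a better order (Theorem 2). For Lagrangians that are only $C^\infty$ in $(x,v)$, a Newton correction gives the order $\nu$ under (4), whatever the value of $s$ (Theorem 3).

These results are asymptotic. The constant $C$ and the required smallness of $h$ depend on $L$. The construction is a finite search in exact arithmetic, with extrema and contour integrals of the data as admissible operations, and we make no claim about its efficiency. We also ask for more regularity in $(x,v)$ than [1] does, and for the condition on the Legendre transformation. All the Lagrangians in the examples of [1] meet both requirements.

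Convergence with the full order is classical when the linearized problem is invertible [2]. Singular solutions are usually treated by augmented systems adapted to the type of the singularity [3, 4], or by deflation [5, 6]. The closest result we know for nonisolated solutions is due to Zeng [7]. His Moore–Penrose iteration has error proportional to the data error near *semiregular* zeros, where the solution set is a manifold whose dimension equals the nullity of the Jacobian. For polynomial families with finitely many parameters, [8] restores singular structure by moving to nearby exceptional parameters, and [9] estimates algebraic sets in Hausdorff distance, with rates near regular points. The new feature of Theorem 1 is one bound of full order for the whole solution set, up to and including its singular points, for analytic equations that belong to no known finite-dimensional family.

## 2. The Discretization Scheme

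Let $I=[\tau_0,\tau_1]$ and fix an integer $\nu\ge1$. We write $|\cdot|$ for the maximum norm of a vector, and $\|z\|=\sup_I|z|+\sup_I|\dot z|$ for a piecewise $C^1$ curve. A holomorphic map is called *real* if it is real at real points. Constants $C$ may change from line to line. We use three conditions.

**(A1) Regularity.** Each point of $I\times\mathbb R^{2p}$ has a neighborhood in $I\times\mathbb C^{2p}$ to which $L$ extends so that $\partial_t^jL$, $0\le j\le\nu$, are continuous, and holomorphic in $(x,v)$.

**(A2) Legendre transformation.** At real points $L_{vv}$ is nonsingular, and $v\mapsto L_v(t,x,v)$ is injective on $\mathbb R^p$.

The momentum $\psi=L_v$ then determines $v=v(t,x,\psi)$. With $w=(x,\psi)$, the differential equation in (2) becomes

$$\dot w=G(t,w):=\big(v,\ L_x(t,x,v)\big),\qquad w(\tau_0)=(x^0,\xi). \tag{6}$$

By the implicit function theorem, $G$ is defined on a relatively open set, is $C^\nu$, and extends locally holomorphically in $w$.

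**(A3) Search region.** $K\subset\mathbb R^p$ is a compact box such that (6) has a solution on $I$ for every $\xi\in K$.

The initial momentum of any extremal is interior to such a box. Denote the solution of (6) by $w_\xi$ and its $x$-component by $y_\xi$. Extremals correspond to the real zeros of

$$F(\xi):=y_\xi(\tau_1)-x^1 .$$

**Definition 1.** *Let $0=\theta_1<\dots<\theta_\nu<1$ and $b_i>0$ be the nodes and weights of the Radau rule on $[0,1]$, which is exact in degree $2\nu-2$. Put $t_{ki}=t_k+\theta_ih$. For a continuous curve $z$ that is a polynomial of degree at most $\nu$ on each $[t_k,t_{k+1}]$, let*

$$S_h(z):=h\sum_{k=0}^{N-1}\sum_{i=1}^\nu b_i\,L\big(t_{ki},z(t_{ki}),\dot z(t_{ki}+)\big). \tag{7}$$

For $\nu=1$ this is (3). In general it is a standard Galerkin variational scheme [10], and we recall its Runge–Kutta form. Let $\ell_i$ be the Lagrange basis for the nodes, and set

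$$a_{ij}=\int_0^{\theta_i}\ell_j,\qquad \hat a_{ij}=b_j-\frac{b_ja_{ji}}{b_i}.$$

Use the velocities $\dot z(t_{ki}+)$ as unknowns, with a multiplier $\lambda$ for the condition $z(\tau_1)=x^1$. Stationarity of (7) means that

$$L_v^{ki}+h\sum_j\frac{b_ja_{ji}}{b_i}L_x^{kj}+h\sum_{l>k}\sum_jb_jL_x^{lj}=\lambda ,$$

where superscripts indicate the node. Put $\psi_k=\lambda-h\sum_{l\ge k}\sum_jb_jL_x^{lj}$, $w_k=(z(t_k),\psi_k)$ and $W_{ki}=(z(t_{ki}),L_v^{ki})$. The equations become

$$W_{ki}=w_k+h\sum_j\begin{pmatrix}a_{ij}\,\mathrm{Id}&0\\0&\hat a_{ij}\,\mathrm{Id}\end{pmatrix}G(t_{kj},W_{kj}),\qquad w_{k+1}=w_k+h\sum_jb_jG(t_{kj},W_{kj}). \tag{8}$$

Start (8) at $w_0=(x^0,\xi)$, and solve for the $W_{ki}$ by fixed point iteration from $w_k$. Call the resulting piecewise polynomial $z_{h,\xi}$, and let

$$F_h(\xi):=z_{h,\xi}(\tau_1)-x^1 .$$

Real zeros of $F_h$ give stationary points of (7). The map $F_h$ involves $L$ only at the $\nu N$ times $t_{ki}$.

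**Lemma 1.** *Assume (A1)–(A3), and let $U\subset\mathbb C^p$ be a sufficiently small convex open neighborhood of $K$. Then $F$ and, for small $h$, $F_h$ are real holomorphic maps on $U$. For $\xi,\tilde\xi\in U$,*

$$\|y_\xi-y_{\tilde\xi}\|\le C|\xi-\tilde\xi|,\qquad \|z_{h,\xi}-y_\xi\|\le Ch^\nu,\qquad |F_h(\xi)-F(\xi)|\le Ch^\nu. \tag{9}$$

*Proof.* The trajectories with $\xi\in K$ form a compact set. The local extensions of $G$ agree on overlapping balls with real centers. Hence $G$ extends, with bounded derivatives up to order $\nu$, to a complex tube of fixed width around these trajectories. By Gronwall's inequality, for small $U$ the solutions $w_\xi$, $\xi\in U$, stay in a strictly smaller tube. They are holomorphic in $\xi$, bounded in $C^{\nu+1}(I)$, and satisfy the first estimate.

Let $\varphi$ be a polynomial of degree at most $\nu-2$, with primitive $\Phi$ vanishing at $0$. Exactness of the Radau rule and an integration by parts give

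$$b_i\sum_j\hat a_{ij}\varphi(\theta_j)=\int_0^1\Big(b_i-\int_0^\theta\ell_i\Big)\varphi(\theta)\,d\theta=\int_0^1\ell_i\Phi=b_i\Phi(\theta_i).$$

Also $\sum_ja_{ij}\varphi(\theta_j)=\Phi(\theta_i)$. By Taylor's formula, $w_\xi$ therefore satisfies the two equations of (8) with defects $O(h^\nu)$ and $O(h^{\nu+1})$, respectively.

Let $e_k=|w_k-w_\xi(t_k)|$. While $e_k$ is below a small fixed bound, the first equation of (8) is a contraction, with constant $O(h)$, on a ball of fixed radius that contains the exact values. Thus

$$|W_{ki}-w_\xi(t_{ki})|\le C(e_k+h^\nu),\qquad e_{k+1}\le(1+Ch)e_k+Ch^{\nu+1}.$$

By induction all steps are defined for small $h$, and all these errors are $O(h^\nu)$. The fixed points are real holomorphic in $\xi$, as uniform limits of such maps. On each step $\dot z_{h,\xi}$ interpolates, at $\nu$ nodes, values within $O(h^\nu)$ of those of the $C^\nu$ function $\dot y_\xi$. This gives the second estimate, and the third follows. □

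**Remark 1.** For $\nu\ge2$ some change from the unweighted sums of [1] is necessary. Conditions (37)–(38) there ask that a matrix and its negative transpose both differentiate smooth functions with uniform error $O(h^\nu)$. The first is required on a set of nodes containing all interior ones, and the second on the interior nodes. Apply them to $u=(t-\tau_0)(\tau_1-t)$ and $\tilde u=\tau_1-t$, respectively. Transposition gives $h\sum_k(u\tilde u)'(t_k)=O(h^\nu)$, the sum being over that set of nodes. By the trapezoidal rule the left side is $\pm\frac h2(\tau_1-\tau_0)^2+O(h^2)$. Hence those conditions can hold only with $\nu=1$.

## 3. Correction of the Discretized Problem

By Lemma 1, we must locate the real zeros of an unknown holomorphic map to accuracy $O(\varepsilon)$, given an approximation with error $O(\varepsilon)$. We do this by recovering the values of the map with small *relative* error, at slightly displaced arguments. A value with small relative error vanishes exactly when the true value does.

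For $q,\tilde q\in\mathbb C^r$ let

$$\rho(q,\tilde q):=\inf\{\delta:\ \tilde q_j=e^{\vartheta_j}q_j\text{ with }\vartheta_j\in\mathbb C,\ |\vartheta_j|\le\delta,\ j=1,\dots,r\}\in[0,\infty].$$

This is symmetric, satisfies the triangle inequality, and is subadditive under componentwise products. Vectors at finite distance have the same zero components. For real vectors at distance less than $\pi$, the signs agree and $\rho$ is the maximum of $|\log(\tilde q_j/q_j)|$ over the nonzero components.

The next lemma eliminates one variable while controlling $\rho$. The induction on degrees comes from Cohen's elimination method [11]. Related statements are the elimination relative to leading terms in valued fields [12], and the trivializations of [13], which preserve the size of given functions. The combination of elimination with Weierstrass preparation, used afterwards, is familiar from [14].

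**Lemma 2.** *Let $P=(P_1,\dots,P_r)$ be polynomials with integer coefficients in $(c,\zeta)\in\mathbb R^m\times\mathbb R$. One can construct a finite list $Q$ of integer polynomials in $c$ for which there are constants $C,\delta_0>0$ with the following property. If $c,\tilde c\in\mathbb R^m$ and $\rho(Q(c),Q(\tilde c))\le\delta$ with $0<\delta\le\delta_0$, then for every $\zeta\in\mathbb R$ there is $\tilde\zeta\in\mathbb R$ such that*

$$\rho\big(P(c,\zeta),P(\tilde c,\tilde\zeta)\big)\le C\delta,\qquad|\tilde\zeta-\zeta|\le C\delta|\zeta|. \tag{10}$$

*Proof.* Regard the $P_j$ as polynomials in $\zeta$ over $\mathbb Z[c]$. Add the polynomial $\zeta$, and close the family under three operations:

- deletion of the leading term;
- differentiation;
- taking the pseudo-remainder of $T$ by $R$, when $\deg T\ge\deg R\ge1$.

Each result has lower degree than its arguments, so downward induction on the degree shows that the closure is finite. Let $Q$ list all coefficients of all its members. Below, constants depend only on this family, and $\delta$ is small. For a member $T$ we also write $T$ for $T(c,\cdot)$, and $\tilde T$ for $T(\tilde c,\cdot)$. These two are both zero, or have the same degree and leading coefficients at $\rho$-distance at most $\delta$.

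*Step 1: matching the roots.* Call a subfamily *matched* if there is a bijection $\alpha\mapsto\tilde\alpha=\alpha+e(\alpha)$ from the set $B$ of complex roots of its nonzero specializations at $c$ onto the corresponding set at $\tilde c$, which preserves multiplicities in each member and satisfies

$$|e(\alpha)-e(\beta)|\le C\delta|\alpha-\beta|\qquad(\alpha,\beta\in B). \tag{11}$$

Factoring a member $R$ of a matched subfamily into linear factors gives

$$\rho(R(\beta),\tilde R(\tilde\beta))\le C\delta\qquad(\beta\in B). \tag{12}$$

We show that the whole family is matched. Add its members in order of nondecreasing degree, with $\zeta$ first among those of degree one. The constants together with $\zeta$ are matched by $0\mapsto0$.

Let $T$ be the next member, and let $B$ be the root set of the earlier ones. If the leading coefficient of $T$ vanishes at $c$, it vanishes at $\tilde c$. Then $T$ specializes at both points to an earlier member or to zero, and there is nothing to prove. Assume that it does not vanish.

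Each $\beta\in B$ is a root of an earlier member $R$ whose leading coefficient $a$ is nonzero at $c$, since leading terms may be deleted. Pseudo-division gives $a^kT(\beta)=R_1(\beta)$, where $R_1$ is an earlier member or zero, and gives the same identity at $\tilde c,\tilde\beta$. The derivatives of $T$ are also earlier members or zero. So (12) yields

$$\rho\big(T^{(i)}(\beta),\tilde T^{(i)}(\tilde\beta)\big)\le C\delta\qquad(\beta\in B,\ i\ge0). \tag{13}$$

In particular, $\beta$ and $\tilde\beta$ have the same multiplicity in $T$ and $\tilde T$.

Let $\alpha\notin B$ be a root of $T$. It is simple, because all roots of $T'$ lie in $B$. Choose $\beta\in B$ nearest to $\alpha$, and put $d=|\alpha-\beta|$. We have

$$T'(z)=T'(\alpha)\prod_{T'(\omega)=0}\Big(1+\frac{z-\alpha}{\alpha-\omega}\Big),\qquad|\alpha-\omega|\ge d,$$

with roots repeated according to multiplicity. Integration from $\alpha$ gives, for some $\kappa\in(0,1)$ depending only on the degree,

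$$|T(z)|\le Cd\,|T'(\alpha)|\quad(|z-\alpha|\le2d),\qquad|T(z)|\ge\tfrac12|T'(\alpha)||z-\alpha|\quad(|z-\alpha|\le\kappa d). \tag{14}$$

By Cauchy's estimates, $|T^{(i)}(\beta)|d^i\le Cd\,|T'(\alpha)|$ for all $i$. Taylor expansion at $\beta$ and (13) now give

$$|\tilde T(z+e(\beta))-T(z)|\le C_1\delta d\,|T'(\alpha)|\qquad(|z-\alpha|\le d).$$

Apply Rouché's theorem on the circle $|z-\alpha|=3C_1\delta d$. It provides a root $\tilde\alpha=\alpha+e(\alpha)$ of $\tilde T$ with

$$|e(\alpha)-e(\beta)|\le3C_1\delta d. \tag{15}$$

To verify (11), let $\alpha_1\ne\alpha$ be a point of $B$ or another root of $T$. Let $\beta_1,d_1$ be its nearest point in $B$ and the distance to it, so that $d_1=0$ if $\alpha_1\in B$. Then $d,d_1\le|\alpha-\alpha_1|/\kappa$. This follows from the choice of $\beta$ if $\alpha_1\in B$, and from (14) otherwise. Hence $|\beta-\beta_1|\le C|\alpha-\alpha_1|$, and (15), with (11) for $B$, gives

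$$|e(\alpha)-e(\alpha_1)|\le C\delta\,(d+d_1+|\beta-\beta_1|)\le C\delta|\alpha-\alpha_1|.$$

For small $\delta$ the extended map is therefore injective. Since $\deg T=\deg\tilde T$, the new roots $\tilde\alpha$ are simple and exhaust the remaining roots of $\tilde T$. This completes the induction.

*Step 2: conjugation.* Write $\sigma(\alpha)=\tilde\alpha$ and $\sigma^*(\alpha)=\overline{\sigma(\bar\alpha)}$. The polynomials are real, so both maps are bijections between the same sets, and both satisfy (11). The permutation $\chi=\sigma^{-1}\sigma^*$ thus changes differences by factors $1+O(\delta)$. If $\chi\alpha\ne\alpha$, the differences $\chi^{k+1}\alpha-\chi^k\alpha$ along the cycle of $\alpha$, which has bounded length, all equal $(\chi\alpha-\alpha)(1+O(\delta))$. They cannot sum to zero, a contradiction. Hence $e(\bar\alpha)=\overline{e(\alpha)}$, and (11) gives

$$|\operatorname{Im}e(\alpha)|\le C\delta|\operatorname{Im}\alpha|.$$

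*Step 3: choice of $\tilde\zeta$.* Given a real $\zeta$, let $\alpha$ be a nearest root, and put $\tilde\zeta=\zeta+\operatorname{Re}e(\alpha)$. For every root $\beta$ we have $|\operatorname{Im}\alpha|\le|\zeta-\beta|$ and $|\alpha-\beta|\le2|\zeta-\beta|$. Consequently

$$|(\tilde\zeta-\tilde\beta)-(\zeta-\beta)|\le|e(\alpha)-e(\beta)|+|\operatorname{Im}e(\alpha)|\le C\delta|\zeta-\beta|.$$

Multiplying linear factors gives the first part of (10). The root $\beta=0$ gives the second. □

We apply Lemma 2 to one variable at a time. The choices involved are recorded in a finite object, which can be tested against the data.

**Definition 2 (Plans).** Let $K\subset\mathbb R^n$ be a compact box and $U\subset\mathbb C^n$ an open neighborhood of it. By induction on $n$ we define *plans* for $(K,U,r)$, and what it means for a real holomorphic map $g:U\to\mathbb C^r$ to *pass* a plan with tolerance $\eta\ge0$.

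For $n=0$, a plan is a set $\mathcal J\subset\{1,\dots,r\}$ together with an integer $M\ge1$. A vector $g\in\mathbb R^r$ passes if $|g_j|\le\eta$ for $j\in\mathcal J$ and $|g_j|\ge1/M$ for $j\notin\mathcal J$.

For $n\ge1$, a plan is a finite list of *charts*. A chart consists of:

- rational affine coordinates $\xi=(\xi',\zeta)$, with $\zeta$ scalar, in which the polydisc $\Delta=\{|\xi|\le3\}$ lies in $U$;
- a set $\mathcal J\subset\{1,\dots,r\}$, an integer $M\ge1$, and integers $d_j\ge0$ for $j\notin\mathcal J$;
- a plan, called the *subplan*, for $K'=[-1,1]^{n-1}$, $U'=\{|\xi'|<2\}$ and $r'$.

Here $r'$ is the length of the list $Q$ that Lemma 2 assigns to the general monic polynomials $P_j(c,\zeta)$ of degrees $d_j$, with $c$ the vector of all their lower coefficients. The real cubes $\{|\xi|\le1\}$ of the charts must cover $K$. The map $g$ passes if in each chart:

(T1) $|g_j|\le\eta$ on $\Delta$ for $j\in\mathcal J$;

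(T2) for $j\notin\mathcal J$, $|g_j|\ge1/M$ on $\{|\xi'|\le3,\ |\zeta|=3\}$, and $g_j(0,\cdot)$ has $d_j$ zeros in $|\zeta|<3$, counted with multiplicity;

(T3) the map $Q\circ c[g]$ passes the subplan with tolerance $\eta$.

The map $c[g]$ in (T3) is defined by the Weierstrass factorization

$$g_j(\xi)=u_j[g](\xi)\,P_j\big(c[g](\xi'),\zeta\big),\qquad j\notin\mathcal J, \tag{16}$$

which exists by (T2). Both factors are real holomorphic near $\Delta$, and $u_j[g]$ has no zero in $\Delta$.

There are countably many plans for $(K,U,r)$. We fix an enumeration of them.

**Definition 3 (Correction).** Given $g$ and $0<\varepsilon<1$, select the first plan, among the first $\lceil1/\varepsilon\rceil$, that $g$ passes with tolerance $\sqrt\varepsilon$. If there is none, put $\Gamma(g,\varepsilon)=\emptyset$. Otherwise $\Gamma(g,\varepsilon)\subset(U\cap\mathbb R^n)\times\mathbb R^r$ is the *output* of the selected plan on $g$, defined as follows.

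For $n=0$, the output is the single vector obtained from $g$ by setting the components in $\mathcal J$ to zero.

For $n\ge1$, it is the union of the outputs of the charts. In a chart, let $\Gamma'$ be the output of the subplan on $Q\circ c[g]$. For $q'\in\mathbb R^{r'}$ put

$$\mu(q')=\inf_{c\text{ real}}\rho(Q(c),q'),\qquad\operatorname{Fit}(q')=\big\{c\text{ real}:\ \rho(Q(c),q')\le\min(1,\mu(q')+\varepsilon)\big\}.$$

Let $\hat u_j$ be the Taylor polynomial of $u_j[g]$ at $0$, of degree $\lceil3|\log\varepsilon|\rceil$ in each variable. The output of the chart consists of all $((\xi',\zeta),q)$ with $\zeta\in[-2,2]$ such that, for some $q'$ with $(\xi',q')\in\Gamma'$ and some $c\in\operatorname{Fit}(q')$,

$$q_j=0\quad(j\in\mathcal J),\qquad q_j=\hat u_j(\xi',\zeta)\,P_j(c,\zeta)\quad(j\notin\mathcal J). \tag{17}$$

Finally, with $K$ and $U$ as in Lemma 1, the *corrected solution set* of the discretized problem is

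$$\mathcal E_h:=\{z_{h,\xi}:\ (\xi,0)\in\Gamma(F_h,h^\nu)\}. \tag{18}$$

The function $e^\rho$ is semialgebraic on pairs of real vectors at distance at most $1$. By the Tarski–Seidenberg theorem, the parameters $\xi$ in (18) therefore form a semialgebraic set, so $\mathcal E_h$ has a finite description. Its curves satisfy (8) exactly. Only the condition at $\tau_1$ is relaxed.

## 4. Convergence to the Set of Extremals

In the next two lemmas $f,g_\varepsilon:U\to\mathbb C^r$ are real holomorphic, $\varepsilon$ runs through a sequence tending to zero, and

$$\sup_U|g_\varepsilon-f|=O(\varepsilon). \tag{19}$$

The constant in (19) is not used by the construction. Call a plan *exact* if $f$ passes it with tolerance $0$.

We first record the stability of (16). Suppose that $f$ satisfies (T2) in a chart. By Rouché's theorem, $g_\varepsilon$ satisfies (T2) for small $\varepsilon$, with $2M$ in place of $M$. The power sums of the roots in (16) are

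$$\frac1{2\pi i}\oint_{|\zeta|=3}\zeta^k\,\frac{\partial_\zeta g_j}{g_j}\,d\zeta .$$

Cauchy's estimates and Newton's identities thus give the first of the bounds

$$c[g_\varepsilon]-c[f]=O(\varepsilon),\qquad u_j[g_\varepsilon]-u_j[f]=O(\varepsilon)\qquad\text{uniformly on }\Delta. \tag{20}$$

The second follows by division on $|\zeta|=3$, and then by the maximum principle in $\zeta$. In particular, $Q\circ c[g_\varepsilon]$ and $Q\circ c[f]$ again satisfy (19), on $U'$.

**Lemma 3.** *Under (19) there is a finite set of exact plans such that, for every sufficiently small $\varepsilon$, Definition 3 selects one of them for $g_\varepsilon$.*

*Proof.* We first show by induction on $n$ that an exact plan exists. This is clear for $n=0$. Let $n\ge1$ and $\xi_0\in K$, and let $\mathcal J$ index the components of $f$ that vanish identically near $\xi_0$. Choose a rational direction on which the lowest nonzero homogeneous Taylor term of each other component does not vanish, and take it as the $\zeta$-direction.

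On the complex line through $\xi_0$ in that direction, these other components have isolated zeros. Rescale $\zeta$, and then $\xi'$, by rational factors. This gives a small polydisc on which (T1) holds with $\eta=0$, and (T2) holds with some $M$ and $d_j$. After enlarging $M$, both persist when the center is moved to a sufficiently close rational point. By induction, $Q\circ c[f]$ passes some subplan with tolerance $0$. The point $\xi_0$ is interior to the cube of this chart, so finitely many such charts cover $K$.

Double all the integers $M$, at all levels, in this exact plan. By (19) and (20), $g_\varepsilon$ passes the resulting plan with tolerance $\sqrt\varepsilon$ for all small $\varepsilon$. If that plan has number $k_0$, then for small $\varepsilon$ a plan is selected, and its number is at most $k_0$.

It remains to see that a plan passed by $g_\varepsilon$, with tolerance $\sqrt\varepsilon$, for arbitrarily small $\varepsilon$ is exact. For $n=0$, take the limit. For $n\ge1$, conditions (T1) and (T2) pass to the limit, the number of zeros by Rouché's theorem. Then (20) applies, and (T3) follows by induction. Thus each inexact plan among the first $k_0$ is rejected for all small $\varepsilon$. □

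**Lemma 4.** *Under (19) there is a constant $C$ such that, for all sufficiently small $\varepsilon$:*

*(a) for each $(\xi,q)\in\Gamma(g_\varepsilon,\varepsilon)$ there is $\tilde\xi\in U\cap\mathbb R^n$ with*

$$|\xi-\tilde\xi|+\rho(q,f(\tilde\xi))\le C\varepsilon; \tag{21}$$

*(b) for each $\tilde\xi\in K$ there is $(\xi,q)\in\Gamma(g_\varepsilon,\varepsilon)$ satisfying (21).*

*Proof.* By Lemma 3 it suffices to prove (a) and (b) for the output of one fixed exact plan, for those small $\varepsilon$ at which $g_\varepsilon$ passes it. We use induction on $n$. For $n=0$, the components in $\mathcal J$ are reproduced exactly. The others have modulus at least $1/M$ and error $O(\varepsilon)$.

Let $n\ge1$. There are finitely many charts, so we may work in the coordinates of one of them. By (20), the functions $u_j[g_\varepsilon]$ are uniformly bounded on $\Delta$. On $|\xi|\le2$ their Taylor remainders are therefore $O((2/3)^{3|\log\varepsilon|})=O(\varepsilon)$. Moreover $u_j[f]$ is Lipschitz and bounded away from zero on $\Delta$. Hence

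$$\rho\big(\hat u_j(\xi),u_j[f](\tilde\xi)\big)=O(\varepsilon)\qquad\text{if }|\xi|\le2\text{ and }|\xi-\tilde\xi|=O(\varepsilon). \tag{22}$$

(a) Let $((\xi',\zeta),q)$ arise from $(\xi',q')\in\Gamma'$ and $c\in\operatorname{Fit}(q')$. By induction there is a real $\tilde\xi'\in U'$ such that $\tilde c:=c[f](\tilde\xi')$ satisfies

$$|\xi'-\tilde\xi'|+\rho(q',Q(\tilde c))\le C\varepsilon. \tag{23}$$

The vector $\tilde c$ competes in the infimum defining $\mu(q')$, so $\mu(q')\le C\varepsilon$. It follows that

$$\rho(Q(c),Q(\tilde c))\le(2C+1)\varepsilon. \tag{24}$$

Lemma 2 gives a real $\tilde\zeta=\zeta+O(\varepsilon)$ with $\rho(P(c,\zeta),P(\tilde c,\tilde\zeta))=O(\varepsilon)$. The point $\tilde\xi=(\tilde\xi',\tilde\zeta)$ lies in $\Delta$. For $j\notin\mathcal J$, compare (17) with the factorization (16) of $f$, using (22). For $j\in\mathcal J$ we have $q_j=f_j(\tilde\xi)=0$. This proves (21).

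(b) Choose a chart in which $\tilde\xi=(\tilde\xi',\tilde\zeta)$ has norm at most $1$, and put $\tilde c=c[f](\tilde\xi')$. By induction some $(\xi',q')\in\Gamma'$ satisfies (23). Then $\mu(q')+\varepsilon<1$, so $\operatorname{Fit}(q')$ contains a vector $c$, and (24) holds. Apply Lemma 2 with the roles of $c$ and $\tilde c$ exchanged. It gives a real $\zeta=\tilde\zeta+O(\varepsilon)$, hence $|\zeta|\le2$, with $\rho(P(c,\zeta),P(\tilde c,\tilde\zeta))=O(\varepsilon)$. Define $q$ by (17) and conclude as in (a). □

Let $\mathcal E$ be the set of all extremals, and let $\mathcal E(K)$ consist of those with initial momentum in $K$.

**Theorem 1 (Convergence Theorem).** *Assume (A1)–(A3), fix $U$ as in Lemma 1, and define $\mathcal E_h$ by (18). There are constants $C,h_0>0$ such that for $h\le h_0$:*

*(a) for every $z\in\mathcal E_h$ there is $y\in\mathcal E$ with $\|z-y\|\le Ch^\nu$;*

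*(b) for every $y\in\mathcal E(K)$ there is $z\in\mathcal E_h$ with $\|z-y\|\le Ch^\nu$.*

*In particular, if $\mathcal E=\mathcal E(K)$, then either $\mathcal E$ and $\mathcal E_h$ are both empty, or their Hausdorff distance is at most $Ch^\nu$.*

*Proof.* By Lemma 1, condition (19) holds with $f=F$, $g_\varepsilon=F_h$ and $\varepsilon=h^\nu$.

If $(\xi,0)\in\Gamma(F_h,h^\nu)$, Lemma 4(a) gives a real $\tilde\xi\in U$ with $|\xi-\tilde\xi|\le Ch^\nu$ and $\rho(0,F(\tilde\xi))<\infty$. Thus $F(\tilde\xi)=0$, and $y_{\tilde\xi}$ is an extremal.

Conversely, let $\tilde\xi\in K$ and $F(\tilde\xi)=0$. Lemma 4(b) gives $(\xi,q)\in\Gamma(F_h,h^\nu)$ with $|\xi-\tilde\xi|\le Ch^\nu$ and $\rho(q,0)<\infty$. Thus $q=0$, and $z_{h,\xi}\in\mathcal E_h$.

In both cases (9) yields

$$\|z_{h,\xi}-y_{\tilde\xi}\|\le\|z_{h,\xi}-y_\xi\|+\|y_\xi-y_{\tilde\xi}\|\le Ch^\nu.\qquad\square$$

The order $\nu$ cannot be exceeded even for linear, nondegenerate problems. The proof is the usual adversary argument of information-based complexity [15].

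**Theorem 2 (Optimality).** *Let $I=[0,1]$, $p=1$, $x^0=x^1=0$ and $L=\frac12v^2+g(t)x$. Consider any deterministic rule that computes a curve $z_N$ from $N$ and the functions $L(t_{ki},\cdot,\cdot)$. For every positive sequence $\omega_N\to0$ there is $g\in C^\nu(I)$ whose extremal $y$ satisfies*

$$\limsup_{N\to\infty}\frac{|z_N(\frac12)-y(\frac12)|}{\omega_NN^{-\nu}}=\infty .$$

*Proof.* Here $y(\frac12)=-\Lambda(g)$, where $\Lambda(g)=\frac12\int_0^1\min(t,1-t)g(t)\,dt$. Choose integers $N_j$ with $\omega_{N_j}\le4^{-j}$ and $N_{j+1}\ge RN_j$, where $R\ge2$ is fixed below.

The schemes with $N_1,\dots,N_j$ steps have at most $2\nu N_j$ nodes altogether. Divide $[\frac14,\frac34]$ into $4\nu N_j$ equal intervals. At least half of them contain none of these nodes in their interior. On each such interval place a rescaled copy, of height $2^{-j}N_j^{-\nu}$, of a fixed nonnegative smooth bump. Their sum $\varphi_j$ satisfies

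$$\|\varphi_j\|_{C^\nu}\le C2^{-j},\qquad C^{-1}2^{-j}N_j^{-\nu}\le\lambda_j:=\Lambda(\varphi_j)\le C2^{-j}N_j^{-\nu},$$

with $C$ independent of $R$. Take $R$ so large that $\lambda_{j+1}\le\lambda_j/3$.

Let $g=\sum_j\sigma_j\varphi_j$ with $\sigma_j=\pm1$, so that $g\in C^\nu$. The curve $z_{N_j}$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. We can therefore choose the signs successively so that $|z_{N_j}(\frac12)+\sum_{i\le j}\sigma_i\lambda_i|\ge\lambda_j$. The terms with $i>j$ contribute at most $\lambda_j/2$. So the quotient in the theorem is at least $2^j/(2C)$ at $N=N_j$. □

## 5. Generalizations

Problem (1) asks for minimizers, and these can be separated from the other extremals without loss of order.

**Corollary 1.** *In Theorem 1 suppose that $\mathcal E=\mathcal E(K)\ne\emptyset$. Then the set of extremals of least action is at Hausdorff distance $O(h^\nu)$ from*

$$\Big\{z\in\mathcal E_h:\ S_h(z)\le\inf_{\mathcal E_h}S_h+h^{\nu/2}\Big\}.$$

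*Proof.* The real zero set of $F$ is a compact real analytic set, hence a finite union of connected analytic manifolds [16]. On each of them $S(y_\xi)$ is constant, because the end points are fixed and the first variation vanishes. Thus $S$ takes finitely many values on $\mathcal E$.

If $y\in\mathcal E$ and $\|z-y\|\le Ch^\nu$, then $S_h(z)=S(y)+O(h^\nu)$, by the quadrature error bound for the $C^\nu$ function $L(t,y,\dot y)$. By Theorem 1, $\inf_{\mathcal E_h}S_h=\min_{\mathcal E}S+O(h^\nu)$. For small $h$, a curve $z\in\mathcal E_h$ within $Ch^\nu$ of $y$ therefore meets the threshold exactly when $y$ has least action. Now apply Theorem 1 again. □

When (1) has a $C^1$ minimizer, the extremals of least action are exactly its $C^1$ minimizers.

Under the stability assumption of [1], analyticity can be replaced by smoothness.

**(A1′) Regularity.** All derivatives $\partial_t^j\partial_{(x,v)}^\alpha L$ with $j\le\nu$ exist and are continuous.

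The correction is then Newton's method for a deflated system. Deflation by minors is a known device, see [6]. What we need to show is that (4) forces it to terminate, and that the data identify a suitable system.

A *differential polynomial* is a polynomial with integer coefficients in the components of a map and their partial derivatives. We write $\Phi[F]$ for its value on $F$. Enumerate the pairs $(\Phi,M)$, where $\Phi$ is a $p$-tuple of differential polynomials and $M$ is a positive integer. Let $\xi_h$ minimize $|F_h|$ on $K$. Select the first pair, among the first $N$, for which

$$|\Phi[F_h](\xi_h)|\le\frac1{|\log h|},\qquad\big|\det D(\Phi[F_h])(\xi_h)\big|\ge\frac1M. \tag{25}$$

**Theorem 3.** *Assume (A1′), (A2) and (A3). Let $y$ be an extremal with initial momentum $\xi^*\in K$, and suppose that the Euler scheme satisfies (4) for all small $h$, with some $s,\gamma>0$. Then for small $h$ a pair is selected, and Newton's method for $\Phi[F_h]=0$, started at $\xi_h$, converges quadratically to a point $\hat\xi_h$ with*

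$$\|z_{h,\hat\xi_h}-y\|\le Ch^\nu .$$

*Proof.* The estimates (9) hold, with the same proof, on a compact real neighborhood of $K$. Differentiating (8) in $\xi$ gives the same scheme applied to the variational equations of (6), whose right sides are again $C^\nu$. The proof of Lemma 1 applies to these systems too, and shows that $F_h-F=O(h^\nu)$ in every $C^m$ norm.

We next transfer (4) to $F$. For $\xi$ in that neighborhood, put

$$u(t)=y_\xi(t)-\frac{t-\tau_0}{\tau_1-\tau_0}F(\xi).$$

This curve has the prescribed end values, and its Euler–Lagrange residual is $O(|F(\xi)|)$. On the grid values of a $C^2$ curve, $B_h$ approximates that residual uniformly as $h\to0$. Hence (4) gives $\sup|u-y|^s\le C|F(\xi)|$. All quantities are bounded, so we may increase $s$ in this inequality and assume $s\ge1$. Then $\sup|y_\xi-y|\le C|F(\xi)|^{1/s}$.

The difference $d=y_\xi-y$ satisfies $|\ddot d|\le C(|d|+|\dot d|)$. The inequality $\sup|\dot d|\le\eta\sup|\ddot d|+C_\eta\sup|d|$, with $\eta$ small, gives $\sup|\dot d|\le C\sup|d|$. Since $|\xi-\xi^*|\le C|\dot d(\tau_0)|$, we obtain

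$$|\xi-\xi^*|^s\le C|F(\xi)|. \tag{26}$$

Call a $p$-tuple $\Phi$ *good* if $\xi^*$ is a nonsingular zero of $\Phi[F]$. To see that one exists, choose differential polynomials $\Phi_1,\dots,\Phi_r$, with $r$ maximal, such that the $\Phi_i[F]$ vanish at $\xi^*$ and have independent gradients there. Suppose $r<p$. Cramer's rule gives a vector field $X$ with $X(\xi^*)\ne0$ and $X\Phi_i[F]=0$, whose components are zero or signed $r\times r$ minors of the Jacobian of these functions. For $r=0$ take $X=\partial_1$.

If $\Psi$ is a differential polynomial and $\Psi[F](\xi^*)=0$, maximality puts the gradient of $\Psi[F]$ at $\xi^*$ in the span of the chosen gradients. So $X\Psi[F]$ vanishes at $\xi^*$, and it is again a differential polynomial in $F$. By induction $X^kF(\xi^*)=0$ for all $k$. Thus $F$ vanishes to infinite order along the integral curve of $X$ through $\xi^*$, contrary to (26). Hence $r=p$.

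Since $|F_h(\xi_h)|\le|F_h(\xi^*)|=O(h^\nu)$, (26) gives $\xi_h-\xi^*=O(h^{\nu/s})$. A good tuple with a large $M$ therefore satisfies (25) for all small $h$. Conversely, a pair that satisfies (25) for arbitrarily small $h$ has a good tuple, by passage to the limit. So for small $h$ the selected tuple belongs to a fixed finite set of good ones.

For each of these, $\Phi[F_h]-\Phi[F]=O(h^\nu)$ in $C^2$. By the inverse function theorem, $\Phi[F_h]$ has a zero $\hat\xi_h=\xi^*+O(h^\nu)$. Newton's method converges to it quadratically from a neighborhood of $\xi^*$ that does not depend on $h$. The estimate follows from (9). □

## 6. Examples

In both examples $I=[0,\pi]$, the end values are zero, the scheme is (3), and $h$ is small. Conditions (A1) and (A2) hold, and (A3) holds for a small box $K$ centered at $0$. Let $\delta Z_k=(Z_{k+1}-Z_k)/h$, and let $\delta^2$ be the central second difference quotient. The least eigenvalue of $-\delta^2$ is $\lambda_h=4h^{-2}\sin^2(h/2)$, with eigenvector $(\sin t_k)$. Since $1-h^2/12\le\lambda_h\le1$,

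$$0<m_h:=(1+h)\lambda_h-1\le h. \tag{27}$$

**Example 1 (A unique degenerate extremal).** For an integer $s\ge2$ let

$$L=\frac{v^2}2-\frac{x^2}2+\frac{x^{s+1}}{s+1}+(t^2-x)v+2tx .$$

The last two terms form a total derivative, so (2) reads $-\ddot y-y+y^s=0$. The only extremal is $y=0$. For even $s$, this follows by integrating against $\sin t$. For odd $s$, integrate against $y$ and use Wirtinger's inequality.

A computation gives

$$B_h(Z)_k=-(1+h)\delta^2Z_k-Z_k+Z_k^s+h .$$

Every stationary point therefore satisfies

$$\sum_{k=1}^{N-1}(m_hZ_k+Z_k^s+h)\sin t_k=0. \tag{28}$$

If $s$ is even, then $m_hz+z^s+h>0$ for all real $z$, by (27). So (3) has no stationary point.

If $s$ is odd, (3) is strictly convex and coercive, and has a unique stationary point $Y_h$. We verify (4). Let $W=Z-Z'$ and $b=\|B_h(Z)-B_h(Z')\|_\infty$, and use grid norms weighted by $h$. Summation by parts and the inequality $(z^s-\tilde z^s)(z-\tilde z)\ge2^{1-s}|z-\tilde z|^{s+1}$ give

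$$(1+h)\|\delta W\|_2^2-\|W\|_2^2+2^{1-s}\|W\|_{s+1}^{s+1}\le b\,\|W\|_1 .$$

The first two terms have a nonnegative sum by (27), so $\|W\|_{s+1}\le Cb^{1/s}$. For $b\le1$ the same inequality then gives $\|W\|_\infty^2\le\pi\|\delta W\|_2^2\le Cb^{2/s}$. For $b\ge1$, evaluation at a maximum point of $|W|$ gives $2^{1-s}\|W\|_\infty^s\le\|W\|_\infty+b$, hence $\|W\|_\infty^s\le Cb$.

Thus the assumptions of [1] hold, and $\|Y_h\|_\infty\le Ch^{1/s}$ because $B_h(0)_k=h$. On the other hand, some term of (28) is nonpositive, so $h\|Y_h\|_\infty+\|Y_h\|_\infty^s\ge h$. For small $h$ this gives

$$\|Y_h\|_\infty\ge(h/2)^{1/s}.$$

The exponent in (5) is therefore attained. For every $s\ge2$, odd or even, Theorem 1 gives a nonempty set $\mathcal E_h$ all of whose curves have error $O(h)$.

**Example 2 (Two crossing families of extremals).** Let $p=2$ and

$$L=\tfrac12(v_1^2+v_2^2)-\tfrac12(x_1^2+x_2^2)+x_1^2x_2^2-x_1v_1-x_2v_2 .$$

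Integrating (2) against $y$ gives

$$\int_0^\pi\big(\dot y_1^2+\dot y_2^2-y_1^2-y_2^2+4y_1^2y_2^2\big)\,dt=0 .$$

By Wirtinger's inequality, and substitution for the converse, the extremals are exactly the curves $(a_1\sin t,a_2\sin t)$ with $a_1a_2=0$. They form two lines, and their crossing point is not semiregular.

The same computation for a stationary point of (3) gives

$$(1+h)\|\delta Z\|_2^2-\|Z\|_2^2+4h\sum_kZ_{k,1}^2Z_{k,2}^2=0,$$

so $Z=0$ by (27). The uncorrected scheme loses every nonzero extremal. By Theorem 1, the set $\mathcal E_h$ lies within $Ch$ of the two lines, and comes within $Ch$ of each of their points with initial momentum in $K$. The constant is the same at the crossing and away from it.

## References

[1] Y. Levin, M. Nediak and A. Ben-Israel, *Direct approach to calculus of variations via Newton-Raphson method*, J. Comput. Appl. Math. **139**, 197–213.

[2] H. B. Keller, *Approximation methods for nonlinear problems with application to two-point boundary value problems*, Math. Comp. **29**(1975), 464–474.

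[3] W.-J. Beyn, *Defining equations for singular solutions and numerical applications*, in Numerical Methods for Bifurcation Problems, ISNM 70, Birkhäuser, 1984, 42–56.

[4] E. L. Allgower and K. Böhmer, *Resolving singular nonlinear equations*, Rocky Mountain J. Math. **18**(1988), no. 2.

[5] A. Leykin, J. Verschelde and A. Zhao, *Newton's method with deflation for isolated singularities of polynomial systems*, Theoret. Comput. Sci. **359**(2006), 111–122.

[6] J. D. Hauenstein and C. W. Wampler, *Isosingular sets and deflation*, Found. Comput. Math. **13**(2013), 371–403.

[7] Z. Zeng, *A Newton's iteration converges quadratically to nonisolated solutions too*, arXiv:2101.09180.

[8] E. R. Cobian, J. D. Hauenstein and C. W. Wampler, *Robust numerical algebraic geometry*, arXiv:2403.18749.

[9] A. González-Sanz, G. Mordant, Á. Samperio and B. Sen, *Estimation of algebraic sets: extending PCA beyond linearity*, arXiv:2508.01976.

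[10] J. E. Marsden and M. West, *Discrete mechanics and variational integrators*, Acta Numerica **10**(2001), 357–514.

[11] P. J. Cohen, *Decision procedures for real and p-adic fields*, Comm. Pure Appl. Math. **22**(1969), 131–151.

[12] J. Flenner, *Relative decidability and definability in henselian valued fields*, J. Symbolic Logic **76**(2011), 1240–1260.

[13] A. Parusiński and L. Păunescu, *Arc-wise analytic stratification, Whitney fibering conjecture and Zariski equisingularity*, Adv. Math. **309**(2017), 254–305.

[14] J. Denef and L. van den Dries, *p-adic and real subanalytic sets*, Ann. of Math. **128**(1988), 79–138.

[15] J. F. Traub, G. W. Wasilkowski and H. Woźniakowski, *Information-Based Complexity*, Academic Press, 1988.

[16] E. Bierstone and P. D. Milman, *Semianalytic and subanalytic sets*, Publ. Math. IHÉS **67**(1988), 5–42.
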